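# The Exact Asymptotic Misalignment Margin of Formation Control on Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Displacement-based formation control presumes that the agents share a sense of direction. This paper determines how large an unknown, time-varying misalignment the standard continuous-time protocol tolerates. Fix a rooted sensing digraph and a dimension $d\ge2$. Consider all nonnegative switching weights, with row sums at most one, for which the aligned system halves its error in time $T$. As $T\to\infty$, the largest angle tolerated by all of them is
$$\Big(\frac\pi2+o(1)\Big)\Big(\frac m{\ln T}\Big)^m .$$
The integer $m$, assumed positive, depends only on the sizes of the strong components. It equals $N-2$ for every strongly connected digraph on $N\ge3$ agents. Below the threshold the formation converges exponentially. Just above it, one constant rotation common to all agents can cause divergence. The threshold is also obtained for neighbor-shared graphs whose negative coefficients are negligible compared with the least positive one.

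**Index Terms:** Unknown direction, formation control, switching digraph, stability margin.

## I. Introduction

In displacement-based formation control, each agent moves according to the relative positions of its neighbors [2]. The method is linear and converges globally, but it needs a common orientation. Compasses supply one only approximately, and a mismatch can distort the formation or make it drift [3].

For fixed graphs and constant angles, the tolerance is well understood. On a connected undirected graph, all angles smaller than $\pi/2$ are harmless [4], [5]. On a fixed digraph, the critical common angle is determined by the Laplacian spectrum [6].

For switching digraphs, convergence of the aligned system rests on the invariance of the convex hull [7], which any rotation destroys. If the aligned system halves its error in time $T$, variation of constants guarantees a margin of order only $1/T$.

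Li, Tang, Fan and Huang [1] combined unknown time-varying rotations with switching signed digraphs and studied the system through invariant polytopes. Their Theorem 1 asserts convergence for all angles in $(-\pi/2,\pi/2]$ on neighbor-shared graphs. Section IV shows that this assertion fails for arbitrarily small angles. Their underlying question remains: how much directional error can a switching formation tolerate?

The contributions are as follows.

1. For $N\ge3$ agents, any fixed $\psi<\pi/2$ and large $T$, every misalignment up to $\psi((N-2)/\ln T)^{N-2}$ is tolerated (Theorem 1).
2. The constant $\pi/2$ is optimal on every strongly connected sensing digraph (Theorem 2). Thus a directed ring and a complete graph have the same asymptotic margin.
3. The asymptotic margin is determined for every rooted digraph on which it tends to zero (Theorem 3). It is also determined for the continuous-time version of the class in [1], when the negative coefficients are negligible (Corollary 1).

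These are worst-case results over the weights, with $N$ and $d$ fixed. No explicit lower bound on $T$ is given.

The main tool is an inequality for the total variation of a process with few states. Its closest precedent is the $O(\log n)^{w-2}$ sensitivity bound for width-$w$ branching programs [8], [9], [10, Theorem 1.5]. Chazelle's $s$-energy [11] is a related quantity for averaging systems. Here the leading constant is needed, together with control beyond first order, because the accumulated rotation is not small. The change of weights used below is Doob's transform.

The divergent schedules are a complex-valued form of AND–OR amplification [8], [12]. The reversal of a copy operation along a cycle is known from flow semigroups [13]. No result of these papers is assumed in the proofs.

Section II formulates the problem, and Section III gives the results. Section IV contains an example, Section V concludes, and Section VI proves the technical statements.

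*Notation:* $|\cdot|$ is the Euclidean norm, $\mathrm i=\sqrt{-1}$, and $D(x)=\max_{i,j}|x_i-x_j|$. For a smooth map $\phi$, put
$$B_\phi(v,w)=\phi(v)-\phi(w)-\phi'(w)(v-w).$$
For $v,w>0$, put $\operatorname{Ent}(v,w)=v\ln(v/w)-v+w\ge0$. Differential relations hold almost everywhere. The constants $C,c>0$ may change from line to line. They never depend on $T$, on the large parameters $L$ and $\Lambda$, on the weights or on the rotations.

## II. Preliminaries and Problem Formulation

### A. Some preliminaries

A *sensing digraph* $\Gamma$ on $\{1,\dots,N\}$ specifies which agents each agent can sense. It is *rooted* if some agent is reached from every other by a chain of sensing relations. The agents with this property form the *root component*. If this component has size $n_0$ and the other strong components have sizes $n_1,\dots,n_k$, define
$$m(\Gamma)=\max\{n_0-2,\ n_1-1,\dots,n_k-1\}.$$

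As in [1], a weighted graph is *neighbor shared* if any two agents give positive weight to a common third agent.

### B. Problem formulation

Let $x_i\in\mathbb R^d$, $d\ge2$, be the position of agent $i$ minus its desired position. The continuous-time form of the error system in [1] is
$$\dot x_i=R_i(t)^{\mathsf T}\sum_{j\ne i}a_{ij}(t)(x_j-x_i),\tag{1}$$
with measurable weights and measurable $R_i(t)\in\mathrm{SO}(d)$. Unless stated otherwise, $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$. The weights are *supported on* $\Gamma$ if $a_{ij}=0$ whenever $i$ cannot sense $j$. The formation is *achieved* if $D(x(t))\to0$ for every initial state.

The *misalignment is at most $\theta$* if no $R_i(t)$ turns any vector by more than $\theta$. In that case $\|R_i-I\|\le\theta$. The *aligned system* is (1) with all $R_i=I$. The weights have *mixing time at most $T$* if every aligned solution satisfies $D(x(t+T))\le D(x(t))/2$ for all $t$.

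The *margin* $\Theta(\Gamma,T)$ is the supremum of the angles $\theta$ such that the formation is achieved for all weights supported on $\Gamma$ with mixing time at most $T$, and all misalignments at most $\theta$.

## III. Formation Control with Unknown Directions on Switching Digraphs

### A. Technical analysis of flows

A *flow* on $[t_0,t_1]$ consists of Lipschitz masses $p_i\ge0$, bounded measurable fluxes $f_{ij}\ge0$ for $i\neq j$, and a nondecreasing Lipschitz clock $\tau$ satisfying
$$\sum_if_{ij}\le\dot\tau\,p_j\quad\text{for all }j.$$
Its *duration* is $\tau(t_1)-\tau(t_0)$. An index is *active* when its mass is positive. The flow has *width at most $n$* if at most $n$ indices are active at almost every time. Put
$$r_i=\dot p_i-\sum_jf_{ij}+\sum_jf_{ji},\qquad S=\sum_ip_i(t_0)+\int\sum_i|r_i|.$$
The total mass never exceeds $S$.

For a Lipschitz family $w=(w_i(t))$ in a Euclidean space, define
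$$\mathcal Dw_i=p_i\dot w_i-\sum_jf_{ij}(w_j-w_i),\qquad E(w)=\int\sum_i|\mathcal Dw_i|,$$
$$V(w)=\int\sum_{i,j}f_{ij}|w_i-w_j|,\qquad Q(w)=\int\sum_{i,j}f_{ij}|w_i-w_j|^2.$$
Direct computation gives
$$\frac d{dt}\sum_ip_iw_i=\sum_i(\mathcal Dw_i+r_iw_i),\tag{2}$$
$$\mathcal D\phi(w)_i=\phi'(w_i)\mathcal Dw_i-\sum_jf_{ij}B_\phi(w_j,w_i).\tag{3}$$
Taking $\phi=|\cdot|^2$ shows that
$$Q(w)\le2E(w)+S\qquad\text{if all }|w_i|\le1.\tag{4}$$

The *tilt* by a Lipschitz family $g_i\ge0$ has masses $g_ip_i$, fluxes $f_{ij}g_j$ and the same clock. Its quantities carry a superscript $g$. One has $r^g_i=g_ir_i+\mathcal Dg_i$ and
$$\mathcal D^gw_i=g_i\mathcal Dw_i-\sum_jf_{ij}(g_j-g_i)(w_j-w_i)=\mathcal D(gw)_i-w_i\mathcal Dg_i.\tag{5}$$

Finally, put $K_1=1$ and $K_n(\lambda)=(\lambda/(n-1))^{n-1}$ for $n\ge2$. The arithmetic–geometric mean inequality gives
$$(\lambda-\mu)K_n(\mu)\le K_{n+1}(\lambda),\qquad0\le\mu\le\lambda.\tag{6}$$

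**Proposition 1.** *Fix $n\ge1$, $\epsilon>0$ and the dimension of $w$. Let $L$ be sufficiently large and $0\le\lambda\le L$. If a flow has width at most $n$ and duration at most $e^\lambda$, and all $|w_i|\le1$, then*
$$V(w)+E(w)\le\big(K_n(\lambda)+\epsilon L^{n-1}\big)E(w)+CL^{n-1}S.$$

The next lemma needs only a local bound on the width.

**Lemma 1.** *Fix $n\ge1$, $\epsilon,\delta>0$ and the dimension of $\zeta$. Let $L$ be sufficiently large and $0\le\lambda\le L$. Take a flow of duration at most $e^\lambda$, Lipschitz families $g_i>0$ and $\zeta_i$ with $|\zeta_i|\le1$, a subset $Z$ of the unit ball, and $t'\in[t_0,t_1]$.*

*Suppose that, for almost every $t>t'$, each open ball of radius $\delta$ centered in $Z$ contains $\zeta_i(t)$ for at most $n$ active indices. Put*
$$H=\int\sum f_{ij}\operatorname{Ent}(g_j,g_i),\qquad M=S^g+E(g)+E^g(\zeta)+\int_{t_0}^{t'}\sum f_{ij}g_j.$$
*Let the subscript $Z$ restrict $V$ to the terms with $\zeta_i\in Z$. Then*
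$$V_Z(g)\le\big(K_n(\lambda)+\epsilon L^{n-1}\big)H+CL^{n-1}M,\qquad V^g_Z(\zeta)\le CL^{n-1}M.$$

*Proof of Proposition 1 and Lemma 1.* See Appendices A and B, which form one induction on $n$. ∎

These estimates control a solution that starts from two points, until it contracts or nearly returns to two points.

**Lemma 2.** *Let $N\ge3$, $m=N-2$ and $0<\psi<\pi/2$. There is $c_0\in(0,1/2]$ such that the following holds for every fixed $\nu\in(0,1/25]$ and all sufficiently large $T$.*

*Let the mixing time be at most $T$ and the misalignment at most $\theta=\psi(m/\ln T)^m$. Let $\xi$ be a scalar aligned solution with nonconstant $\xi(0)\in\{0,1\}^N$. Let $x$ solve (1) with $x_i(0)=\xi_i(0)u$, where $|u|=1$. Put*
$$\ell(t)=1-D(\xi(t)),\qquad b(t)=\nu\Big(\ell(t)+\frac{1+t}T\Big),\qquad\ell_0=c_0^3/2.$$
*Let $t_*\le T$ be the first time $t\ge1$ at which one of the following occurs:*

- *(A) $\ell(t)\ge\ell_0$;*
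- *(B) some $N-1$ of the points $(\xi_i,x_i)$ form a set of diameter at most $b(t)$.*

*Then, on $[0,t_*]$, one has $|x_i-\xi_iu|\le\nu$, and each of the vectors*
$$y_i=\frac{x_i+bu}{\xi_i+b},\qquad y_i'=\frac{u-x_i+bu}{1-\xi_i+b}$$
*satisfies $\langle u,y\rangle\ge c_0$ and $|y|\le1/c_0$.*

*Proof.* See Appendix C. ∎

The divergent schedules require a suitable numbering of the agents. Below, tree edges are sensing relations with their directions ignored.

**Lemma 3.** *Consider $n\ge3$ agents forming either a strong component, or a strong component together with one outside agent that it senses. They have a spanning tree and a numbering such that:*

1. *agent $1$ senses agent $2$;*
2. *for $3\le r\le n$, the set $\{1,\dots,r\}$ spans a subtree in which $r$ and $r-1$ are leaves;*
3. *the outside agent, if present, has number $n$.*

*Proof.* See Appendix D. ∎

### B. The convergence of formation control

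**Theorem 1.** *Fix $N\ge3$, $d\ge2$ and $0<\psi<\pi/2$, and let $T$ be sufficiently large. If the mixing time is at most $T$ and the misalignment is at most $\psi((N-2)/\ln T)^{N-2}$, then*
$$D(x(t'))\le Ce^{-c(t'-t)/T}D(x(t)),\qquad t'\ge t.\tag{7}$$
*There is also $c'=c'(N,d,\psi)>0$ such that (7) persists when negative weights with absolute row sums at most $c'/T$ are added.*

*Proof.* Work modulo translations. An *atom* of size $|v|$ is a configuration equal to $v$ on a nonempty proper set of agents and to $0$ elsewhere. A configuration with all $|x_i|\le\rho$ is a sum of atoms of total size at most $N\rho$. A collinear configuration $(\xi_iu)$ is a sum of atoms of total size $D(\xi)$.

*Step I: one application of Lemma 2.* Take $\nu$ small in terms of $N$ and $c_0$, and start from a unit atom. In case (A), $x(t_*)$ is a sum of atoms of total size at most $1-\ell+N\nu$.

Otherwise $\ell<\ell_0$ and (B) holds. Let $a$ and $a'$ minimize and maximize $\xi_i(t_*)$, so that $\ell=\xi_a+1-\xi_{a'}$. Every point $(\xi_i,x_i)$ is within $b$ of the point of $a$ or of $a'$. Hence $x(t_*)$ is a *main atom* with vector $x_{a'}-x_a$, plus a remainder with entries at most $b$. The same decomposition holds for $\xi$, with the same set of agents.

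Write $x_{a'}-x_a=u-\Delta$. Lemma 2 gives
$$\langle u,\Delta\rangle\ge c_0\ell-2b,\qquad|\Delta|\le(\ell+4b)/c_0.\tag{8}$$
Therefore
$$|u-\Delta|\le1-\langle u,\Delta\rangle+|\Delta|^2/2\le1-c_0\ell/2+3b.$$
Since $b\le\nu(\ell+2t_*/T)$, in both cases the total size is at most
$$1-c_0\ell/4+2(N+3)\nu t_*/T.\tag{9}$$

*Step II: iteration.* Repeat Step I on the main atom, setting the remainders aside. Stop when the sum of the successive values of $\ell$ first reaches $\ell_0$. In particular, case (A) stops the process.

The process ends within time $2T$. Otherwise some initial stages, with $\sum\ell<\ell_0$, would last between $T$ and $2T$ in total, and would have $\sum b\le5\nu$. Aligned remainders do not grow. The original aligned solution would therefore still have diameter at least $1-\ell_0-10\nu>1/2$, contrary to the mixing assumption.

By (8) and (9), the main atom has size between $1/2$ and $2$ at the start of every stage. The total size of all resulting atoms is thus at most
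$$1-c_0\ell_0/8+8(N+3)\nu\le1-c_1$$
for some fixed $c_1>0$. While the process runs, the trajectory of the current main atom has diameter at most $3$.

*Step III: decay.* For $R<\infty$, let $\mathcal N_R$ be the supremum of $e^{c_1(t'-t)/(4T)}D(x(t'))$ over unit atoms $x(t)$ and times $0\le t'-t\le R$. This is finite because the coefficients are bounded. Linearity and Step II give
$$\mathcal N_R\le e^{c_1/2}\big((1-c_1)\mathcal N_R+3\big).$$
So $\mathcal N_R$ is bounded independently of $R$, which proves (7).

The negative weights add an input of size at most $c'D(x)/T$ to each agent. For small $c'$, variation of constants and Gronwall's inequality preserve (7), with $c$ halved. ∎

**Theorem 2.** *Let $\Gamma$ be rooted with $m=m(\Gamma)\ge1$, and fix $\psi\in(\pi/2,\pi]$. For all sufficiently large $T$, there are periodic weights supported on $\Gamma$, with mixing time at most $T$, for which (1) has a solution with exponentially growing diameter. All agents use the same constant planar rotation, of angle $\vartheta=\psi(m/\ln T)^m$.*

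*If $\Gamma$ is complete, all weights can be taken at least $1/T$, with row sums at most $3/4$.*

*Proof.* Identify the plane of rotation with $\mathbb C$, so that $R_i^{\mathsf T}$ is multiplication by $e^{\mathrm i\vartheta}$. Choose a component attaining $m(\Gamma)$. If it is not the root component, adjoin an outside agent that it senses. Number these $n=m+2$ agents by Lemma 3.

*Step I: an ideal program.* A *copy* is the assignment $z_i\leftarrow z_j$, where $i$ senses $j$. Within a strong component, the reverse assignment is a product of copies. Indeed, on a cycle where $v_l$ senses $v_{l+1}$ and $v_k$ senses $v_1$, perform
$$z_{v_1}\leftarrow z_{v_2},\ \dots,\ z_{v_{k-1}}\leftarrow z_{v_k},\ z_{v_k}\leftarrow z_{v_1}$$
a total of $k-1$ times. The net effect is $z_{v_1}\leftarrow z_{v_k}$.

Let $\Lambda=(\ln T-C_*\ln\ln T)/m$, where $C_*$ is a large constant. For $2\le r\le n-1$, define a program $G_r$:

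1. Copy $z_{r+1}$ along the tree to agents $1,\dots,r-1$.
2. If $r=2$, run (1) for time $\Lambda$ with $a_{12}=1$ as the only weight. If $r>2$, run $G_{r-1}$ exactly $k_{r-1}$ times.
3. Copy the common value of agents $1,\dots,r-1$ to agent $r$.

Lemma 3 makes these operations available, and the first leaves $z_r$ unchanged. By induction, $G_r$ assigns to agents $1,\dots,r$ the value
$$z_r+\omega_r(z_{r+1}-z_r),\qquad\omega_2=\exp(-\Lambda e^{\mathrm i\vartheta}),\quad\omega_{r+1}=(1-\omega_r)^{k_r}.$$

Let $\bar\omega_r$ be the values for $\vartheta=0$, and choose $k_r=\lceil\Lambda/\bar\omega_r\rceil$. Then $\bar\omega_r=(1+o(1))e^{-\Lambda}$. Writing $\omega_r=\bar\omega_re^{u_r}$ gives
$$u_2=-(1+o(1))\,\mathrm i\Lambda\vartheta,\qquad u_{r+1}=-(1+o(1))\Lambda u_r\quad(2\le r\le m),$$
because $u_r\to0$ for $r\le m$. Hence $u_{m+1}\to(-1)^m\mathrm i\psi$. Since $\cos\psi<0$,
$$|1-\omega_{n-1}|\ge1+ce^{-\Lambda}.\tag{10}$$

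Let $o$ be a root agent, with $o=n$ if the chosen component is the root component. One period copies $z_o$ along a path to agent $n$, runs $G_{n-1}$, and then lets each remaining agent copy an agent already treated. In the coordinates $z_i-z_o$, the period map is $(1-\omega_{n-1})\Pi$. Here $\Pi$ is a fixed rank-one projection that copies coordinate $n-1$ to a set of agents and sets the other coordinates to zero.

*Step II: realization.* Replace each copy by the corresponding unit weight, held for time $\Lambda^2$. Its matrix error is $O(e^{-\Lambda^2/2})$. The number of operations and the length of the period are both at most $e^{(m-1)\Lambda}\Lambda^{O(1)}$.

Every consecutive part of the ideal program is a product of copies and at most $2n$ other factors. This follows by splitting off an incomplete call at each end, at each level of the recursion. Each such factor is either the motion in $G_2$ or a power of some $G_r$ with $r\le m$. As $|\omega_2|\le1$ and $|1-\omega_r|\le1$ for $r\le m$, these factors have $\ell_\infty$ norm at most $3$. Copies have norm one.

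All consecutive products are therefore bounded by $B=9^n$. Expanding the perturbed product shows that errors of total size $\epsilon$ change it by at most $B(e^{B\epsilon}-1)$. The realized period map thus differs from the ideal one by $o(e^{-\Lambda})$, with or without the rotation. The simple eigenvalue in (10) remains outside the unit circle.

The aligned period map contracts diameters by at least the factor $1-e^{-\Lambda}/2$. Its mixing time is at most $e^{m\Lambda}\Lambda^{O(1)}$, which is $o(T)$ for large $C_*$.

If $\Gamma$ is complete, halve the weights, double the times, and add $1/T$ to every weight. The additional error per period is at most $e^{(m-1)\Lambda}\Lambda^{O(1)}/T=o(e^{-\Lambda})$. ∎

**Theorem 3.** *For every fixed $d\ge2$ and rooted digraph $\Gamma$ with $m=m(\Gamma)\ge1$,*
$$\lim_{T\to\infty}\Big(\frac{\ln T}m\Big)^m\Theta(\Gamma,T)=\frac\pi2.$$

*Proof.* Theorem 2 gives the upper bound.

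For the lower bound, note that (1) is block triangular with respect to the strong components. The root block has at most $m+2$ agents and mixing time at most $T$.

For any other component, replace all outside agents by a single stationary agent. This gives a system with at most $m+2$ agents. To bound its mixing time, start the original aligned system from the indicator of the component. The root stays at zero, so all values are at most $1/2$ after time $T$. Every row of the new transition matrix therefore puts at least $1/2$ on the stationary agent, and the mixing time is at most $T$.

Let the misalignment be at most $\theta=\psi(m/\ln T)^m$ with $\psi<\pi/2$. For large $T$, Theorem 1 applies to every block with at least three agents. A two-agent block satisfies $\dot D\le-(a_{12}+a_{21})D\cos\theta$, so it too is exponentially stable.

The root agents therefore converge exponentially to a point. Successively, each other component is an exponentially stable system whose inputs converge exponentially to that point. ∎

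*Remark 1.* If $m(\Gamma)=0$, every block has at most two agents. The same argument shows that every $\theta<\pi/2$ is then tolerated.

**Corollary 1.** *Fix $N\ge3$ and $d\ge2$. Consider (1) on signed graphs that are neighbor shared at all times. Let the positive weights be at least $\alpha$, with row sums at most $1-\alpha$. Let the negative weights have absolute row sums at most $\beta$. As $\alpha\to0$ with $\beta=o(\alpha)$, the margin of this class is*
$$\Big(\frac\pi2+o(1)\Big)\Big(\frac{N-2}{\ln(1/\alpha)}\Big)^{N-2}.$$

*Proof.* Consider a scalar aligned solution for the positive weights. Its two extreme agents share a neighbor, so $\dot D\le-\alpha D$. Apply Theorem 1 and the last assertion of Theorem 2 with $T=1/\alpha$. ∎

## IV. Example

The following example concerns the sampled protocol of [1] itself. Take three agents in $\mathbb C$, a step $h\le1/6$, and any common angle $\vartheta\in(0,\pi/2)$. For a large integer $k$,
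$$a=\frac{\sin(\pi/k)}{h\sin(\vartheta+\pi/k)}\le\frac12,\qquad\mu=(1-hae^{\mathrm i\vartheta})^k=-\Big(\frac{\sin\vartheta}{\sin(\vartheta+\pi/k)}\Big)^k<0.$$

Let agent 1 follow agent 2, then 2 follow 3, then 3 follow 1. Each phase has weight $a$ and lasts $k$ steps. List the three initial positions, followed by the new position produced in each phase. This sequence satisfies
$$w_{l+3}=(1-\mu)w_{l+1}+\mu w_l.$$
Its characteristic polynomial $(X-1)(X^2+X+\mu)$ has a root smaller than $-1$.

The unstable eigenvalue of the period map persists when a sufficiently small $\alpha>0$ is added to every weight. All graphs are then complete, and the hypotheses of [1, Theorem 1] hold with $\beta=0$. Nevertheless, the formation diverges.

## V. Conclusion

The worst-case misalignment margin of the continuous-time protocol has been determined to leading order as the mixing time grows, for every fixed rooted digraph with $m(\Gamma)\ge1$. Each additional agent in a strong component permits one more logarithmic amplification of the directional error. The amplification is greatest when $\ln T$ is divided equally among the $m$ levels, and stability is lost when the amplified angle passes $\pi/2$. The exact constants for a fixed sampling step, and for negative weights comparable to $\alpha$, are not determined here.

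## VI. Appendices

### Appendix A: Proof of Lemma 1

Assume Proposition 1 for the given $n$, in every dimension.

*Step I: localization.* For any flow satisfying the hypothesis on $\zeta$, any $\epsilon'>0$, and any $w$ with $|w_i|\le1$, we claim that
$$V_Z(w)\le\big(K_n(\lambda)+\epsilon'L^{n-1}-1\big)E(w)+\epsilon'L^{n-1}Q(w)+CL^{n-1}M_0,\tag{11}$$
where $M_0=S+E(\zeta)+\int_{t_0}^{t'}\sum f_{ij}$. The coefficient of $E(w)$ is nonnegative for large $L$.

The interval $[t_0,t']$ contributes at most $2M_0$. For the rest, take smooth functions $\chi_l\ge0$ with $\sum_l\chi_l\le1$, and with equality on $Z$. Each is supported in an open ball of radius $\delta$ centered in $Z$. Their number and their $C^2$ norms can be bounded in terms of $\delta$ and the dimension.

On $[t',t_1]$, the tilt by $\chi_l(\zeta)$ has width at most $n$. Put $Y=\int\sum f_{ij}|\zeta_i-\zeta_j||w_i-w_j|$. By (3)–(5),
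$$S^{\chi_l(\zeta)}\le CM_0,\qquad\sum_lE^{\chi_l(\zeta)}(w)\le E(w)+CY.$$
If $\zeta_i\in Z$, then $\sum_l\chi_l(\zeta_j)\ge1-C|\zeta_i-\zeta_j|$. So on this interval,
$$V_Z(w)\le\sum_lV^{\chi_l(\zeta)}(w)+CY.$$
Apply Proposition 1 to each tilt. Finally, $Y\le\sqrt{Q(w)Q(\zeta)}$ and (4) give $CY\le\epsilon'Q(w)+C'M_0$. This proves (11). By rescaling, it also holds for $|w_i|\le\rho$, with $C$ depending on $\rho\ge1$.

*Step II: logarithmic coordinates.* Apply (11) to the tilt by $g$. The choice $w=\zeta$, together with (4), gives the second assertion of the lemma.

For the first, wrap $\ln g$ around a circle by setting $w_i=\rho g_i^{\mathrm i/\rho}\in\mathbb C$. The function $G(v)=\rho v^{1+\mathrm i/\rho}$ satisfies $|G'(g_i)-w_i|=1$ and $|G''(v)|\le(1+1/\rho)/v$. Thus (3) and (5) give
$$E^g(w)\le E(g)+(1+1/\rho)H.$$

With $z=\ln(g_i/g_j)$, one has
$$\operatorname{Ent}(g_j,g_i)=g_j(e^z-1-z),\qquad|w_i-w_j|=2\rho|\sin(z/2\rho)|.$$
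Hence $Q^g(w)\le C_\rho H$. Moreover,
$$|g_i-g_j|\le(1+\epsilon_\rho)\big(\operatorname{Ent}(g_j,g_i)+g_j|w_i-w_j|\big),$$
where $\epsilon_\rho\to0$ as $\rho\to\infty$. For $|z|\le\sqrt\rho$, this follows from $|e^z-1|\le(e^z-1-z)+|z|$. For $|z|>\sqrt\rho$, the entropy term suffices.

It follows that $V_Z(g)\le(1+\epsilon_\rho)(H+V_Z^g(w))$. Insert (11), whose $-1$ cancels the separate term $H$. Choosing $\rho$ large and then $\epsilon'$ small proves the assertion. ∎

### Appendix B: Proof of Proposition 1

For $n=1$, a positive flux $f_{ij}$ has $p_j>0$, and so $p_i=0$. Almost everywhere on $\{p_i=0\}$, one has $\sum_jf_{ij}=|r_i|$. Hence $V(w)\le2S$.

Now assume Lemma 1 for $n$. Take a flow of width at most $n+1$, with $S>0$, and fix a small $\nu>0$.

*Step I: division into intervals.* Put $\sigma(t)=\min_v\sum_ip_i|w_i-v|$. On an interval starting at $t'$, define
$$\ell(t)=\sigma(t')+Se^{-\lambda}+\int_{t'}^t\Big(\sum_i|\mathcal Dw_i|+3\sum_i|r_i|+Se^{-\lambda}\dot\tau\Big).$$
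End the interval at the first time when both $\tau(t)\ge\tau(t')+1$ and $\sigma(t)\le\nu\ell(t)$, or at $t_1$. Start the next interval there.

There are at most $e^\lambda+1$ intervals. Let $\ell_*$ denote the final value of $\ell$ on each. Since $\sigma(t_0)\le S$, the stopping rule gives
$$(1-\nu)\sum\ell_*\le E(w)+7S.\tag{12}$$

*Step II: polar coordinates on one interval.* Let $v$ attain $\sigma(t')$, with $|v|\le1$, and put
$$P=\sum_ip_i(t'),\quad b=\frac{\nu\ell}{P+\ell},\quad X_i=(w_i-v,b),\quad g_i=|X_i|,\quad\zeta_i=X_i/g_i.$$
Then $b\le g_i\le3$. The total mass differs from $P$ by at most $\ell/3$, so $\dot b\sum_ip_i\le\nu\dot\ell$. Consequently,
$$\sum_ip_ig_i\Big|_{t'}\le(1+\nu)\ell(t'),\qquad\sum_i\big(|\mathcal DX_i|+|r_i|g_i\big)\le(1+\nu)\dot\ell.\tag{13}$$

Convexity of the norm gives $\mathcal Dg_i\le|\mathcal DX_i|$. Thus (2) yields $\sum_ip_ig_i\le2\ell$ and, on this interval, $E(g)\le6\ell_*$. By (5), $E^g(\zeta)\le E(X)+E(g)$. The tilted flux during the first unit of clock is at most $2\ell_*$. Taking that unit as the initial part in Lemma 1, we obtain $M\le C\ell_*$.

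After that unit, and before the end of the interval, $\sigma>\nu\ell$. Some active index has $g_i\le6b/\nu$. If $\ell\le P$, this follows from $\sum p_ig_i\le2\ell$; otherwise it follows from $g_i\le3$.

Suppose that $n+1$ active $\zeta_i$ lie in a ball of radius $\delta\le\nu/24$. They are then all the active ones, so their last coordinates are at least $\nu/12$. The corresponding $w_i$ lie within $C\delta b/\nu^2$ of one another, which gives $\sigma\le C\delta\ell/\nu$. This is impossible for small $\delta=\delta(\nu)$. So Lemma 1 applies, with $Z$ the whole unit ball.

*Step III: the entropy.* Let $F_i=\operatorname{Ent}(g_i,b)$, so that $0\le F_i\le g_i\ln(3/b)$. Since $b$ is nondecreasing and $g_i\ge b$,
$$\mathcal DF_i\le\ln(3/b)\,|\mathcal DX_i|-\sum_jf_{ij}\operatorname{Ent}(g_j,g_i).$$
Let $b_*$ be the final value of $b$. Using (2), (13) and $b\ge b_*\ell/\ell_*$, we obtain
$$H\le(1+\nu)\int_0^{\ell_*}\ln\frac{3\ell_*}{b_*z}\,dz=(1+\nu)\ell_*\ln\frac{3e}{b_*}.$$

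Let $e^\mu$ be the larger of $1$ and the duration of the interval, so that $0\le\mu\le\lambda$. Then $\ell_*\ge Se^{\mu-\lambda}$ and $P\le S$. Hence $\ln(3e/b_*)\le\lambda-\mu+C$.

Since $|w_i-w_j|\le|g_i-g_j|+g_j|\zeta_i-\zeta_j|$, Lemma 1 and (6) bound the variation on this interval by
$$(1+\nu)\big(K_n(\mu)+\nu L^{n-1}\big)(\lambda-\mu)\ell_*+CL^{n-1}\ell_*\le\big(K_{n+1}(\lambda)+4\nu L^n\big)\ell_*$$
for large $L$. Sum using (12). Taking $\nu$ small and then $L$ large proves the proposition for $n+1$. ∎

### Appendix C: Proof of Lemma 2

Put $L=\ln T$. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in the system, the agent and the time.

*Step I: a convex barrier.* Fix $\psi<\psi_1<\psi_2<\pi/2$. Define $U(y)\in[0,\pi]$ by
$$\cos U(y)=\frac{2\langle u,y\rangle}{1+|y|^2}.$$
This is the spherical distance from $u$ in stereographic coordinates. The set $\mathcal B=\{U\le\psi_2\}$ is a Euclidean ball. On it, $\langle u,y\rangle\ge c_0$ and $|y|\le1/c_0$, where $c_0=\frac12\cos\psi_2$. On $\mathcal B\setminus\{u\}$, differentiation gives $|\nabla U|=2/(1+|y|^2)\le1/|y|$.

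The function $\gamma=\cosh(\kappa U)$ is smooth on $\mathcal B$, and
$$\gamma(u)=1,\qquad|y|\,|\nabla\gamma(y)|\le\kappa\gamma(y).\tag{14}$$
It is convex on $\mathcal B$ for large $\kappa$. Indeed, with $\varphi=-\cos U$,
$$(1+|y|^2)\,v^{\mathsf T}\nabla^2\varphi\,v=2|v|^2\cos U-4\langle\nabla\varphi,v\rangle\langle y,v\rangle,$$
so $\nabla^2\varphi\succeq-c_0^{-1}\nabla\varphi\nabla\varphi^{\mathsf T}$. As a function of $\varphi$, $\gamma$ is increasing and satisfies
$$\frac{\gamma''}{\gamma'}=\frac{\kappa\coth\kappa U-\cot U}{\sin U}\ge\frac{\kappa U\coth\kappa U-1}{U^2}.$$
The right side tends to infinity with $\kappa$, uniformly for $0<U\le\pi/2$.

Choose $\epsilon>0$ with $(1+\epsilon)(1+2\epsilon m^m)\psi<\psi_1$, and put $A=2(1+\epsilon)/\epsilon$. Fix $\kappa$ such that $\gamma$ is convex and $\ln(2A)/\kappa<\psi_2-\psi_1$. Define
$$h_i=\xi_i+b\in[\nu/T,2],\qquad s(t)=(1+\epsilon)\kappa\theta\big(K_m(\ln(1+t))+2\epsilon L^{m-1}\big).$$
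The function $s$ is nondecreasing and lies between $c/L$ and $C/L$ on $[0,T]$.

We shall prove that, on $[0,t_*]$,
$$\gamma(y_i)\le A(2/h_i)^{s(t)},\tag{15}$$
together with its image under the symmetry $(\xi,x)\mapsto(1-\xi,u-x)$.

Since $h_i\ge\nu(1+t)/T$, inequality (6) gives $s(t)\ln(2/h_i)\le\kappa\psi_1$ for large $T$. Thus (15) implies $y_i\in\mathcal B$.

Both inequalities are strict at time $0$, when $y_i=y_i'=u$. By continuity, it suffices to assume them on $[0,t_1]$, with $t_1\le t_*$, and to prove strictness at $t_1$.

*Step II: the backward flow.* Fix an agent $a$, and write $s=s(t_1)$ and $\bar h=h_a(t_1)$. Let $\Phi$ be the aligned transition matrix, and set
$$p_i(t_1)=\mathbf 1_{i=a}+T^{-2},\qquad p(t)^{\mathsf T}=p(t_1)^{\mathsf T}\Phi(t_1,t),\qquad f_{ij}=p_ia_{ij}.$$
Then $r=0$ and $\sum_if_{ij}/p_j\le1-\dot p_j/p_j$. The clock $\dot\tau=\sum_{i,j}f_{ij}/p_j$ therefore has duration at most $N(t_1+\ln(2T^2))$. This is at most $e^\lambda$, with $\lambda=\ln(1+t_1)+O(\ln L)$.

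Let $e_i=\dot x_i-\sum_ja_{ij}(x_j-x_i)$. Then $\mathcal D\xi=0$, $\mathcal Dh_i=p_i\dot b\ge0$ and $\mathcal Dx_i=p_ie_i$. Also,
$$p_i|e_i|\le\theta\sum_jf_{ij}\big(|y_i|\,|h_i-h_j|+h_j|y_i-y_j|\big).\tag{16}$$
By (2), $\sum_ip_ih_i\le(1+o(1))\bar h$ throughout.

Put $g_i=h_i^{1-s}$, which is comparable to $h_i$. Define
$$\phi(h)=\frac{h-h^{1-s}}s,\qquad J=\int\sum f_{ij}B_\phi(h_j,h_i).$$
On $(0,2]$, the function $\phi$ is convex and satisfies $\phi\le h$, $\phi'\le2$ and $-\phi\le\min\{C,h^{1-s}/s\}$. Equations (2) and (3) give
$$J\le C,\qquad J\le\bar h^{1-s}/s+C\bar h\le CL\bar h.\tag{17}$$

By the definition of $\phi$,
$$(1-s)h_i^{-s}(h_j-h_i)=g_j-g_i+sB_\phi(h_j,h_i).\tag{18}$$
Apply the inequality $G^{1/(1-s)}\ge G(1+\frac s{1-s}\ln G)$ in (18), with $G=g_j/g_i$. It gives $\operatorname{Ent}(g_j,g_i)\le B_\phi(h_j,h_i)$, so $H\le J$. Equations (3) and (17) also give $S^g+E(g)\le C\bar h$.

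*Step III: application of Lemma 1.* Take
$$\zeta_i=\frac{(h_i,\ b,\ x_i+bu,\ \xi_i^2)}{C_1g_i},$$
with $C_1$ large enough that $|\zeta_i|\le1$. The first coordinate is bounded below. Hence $b/h_i$, $y_i$ and $\xi_i^2/h_i$ are Lipschitz functions of $\zeta_i$. Let $Z$ consist of the values of $\zeta_i(t)$ with $\xi_i(t)\le1/2$.

Suppose that, at some time $1<t<t_1$, there are $N-1$ of the $\zeta_i$ within $\delta$ of a point of $Z$. An agent maximizing $\xi_i$ has $\xi_i^2/h_i\ge3/4$, so it is not among them if $\delta$ is small. They therefore include a minimizing agent, which has $b/h_i\ge\nu/2$.

Their points $(\xi_i,x_i)$ then lie within $C\delta b$ of one another. For small $\delta$, this is event (B), contrary to $t<t_*$. So the hypothesis of Lemma 1 holds with $n=m$ and $t'=\min\{1,t_1\}$.

By (2) and (3), $E(\xi^2)=Q(\xi)\le C\bar h$. Thus (5) gives $E^g(\zeta)\le C(\bar h+E(x))$. For the flux before $t'$, use $\sum_jf_{ij}\le p_i$ and
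$$g_j\le\sqrt L\,g_i+\frac{\operatorname{Ent}(g_j,g_i)}{\ln\sqrt L-1}.$$
Together with (17), these estimates give $M\le o(L)\bar h+CE(x)$.

Apply Lemma 1 with $2L$ and $2^{1-m}\epsilon$ in place of $L$ and $\epsilon$. Put
$$\theta'=\theta\big(K_m(\lambda)+\epsilon L^{m-1}\big)\le\frac s{(1+\epsilon)\kappa}.$$
Using (18) and $\theta L^{m-1}=O(1/L)$, we obtain
$$\theta\int\sum_{\xi_i\le1/2}\sum_jf_{ij}h_i^{-s}|h_i-h_j|\le\theta'J+o(1)\big(\bar h+E(x)\big),\tag{19}$$
$$\theta\int\sum_{\xi_i\le1/2}\sum_jf_{ij}h_j|y_i-y_j|\le o(1)\big(\bar h+E(x)\big).\tag{20}$$

*Step IV: the total error.* Split $E(x)=E_-+E_+$ according to whether $\xi_i\le1/2$ or $\xi_i>1/2$. By (16), (19) and (20),
$$E_-\le CJ/L+o(1)\big(\bar h+E(x)\big).\tag{21}$$
Since $J\le C$, this is $o(1)(1+E(x))$. By symmetry, the same bound holds for $E_+$. Hence $E(x)=o(1)$. Variation of constants now gives $|x_a-\xi_au|=o(1)$ at $t_1$, which is the first assertion of the lemma.

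We also need $E_+=o(\bar h)$. Let
$$\dot v_i=\sum_ja_{ij}(v_j-v_i)+\mathbf 1_{\xi_i>1/2}|e_i|,\qquad v(0)=0.$$
The preceding bound applies to every terminal agent and every terminal time up to $t_1$. So $\bar v=\max_{i,\,t\le t_1}v_i(t)$ is $o(1)$.

The family $v-2\bar v\xi$ is nonpositive initially and wherever $\xi_i>1/2$. Elsewhere it solves the aligned equation. By the maximum principle, $v\le2\bar v\xi$. Therefore
$$E_+=\sum_ip_i(t_1)v_i(t_1)=o(\bar h).$$
Now (17) and (21) give $E(x)\le C\bar h$.

*Step V: strictness.* The function $(h,z)\mapsto h\gamma(z/h)$ is convex on the cone over $\mathcal B$. Its derivative in the direction $(1,u)$ is at most $\gamma(u)=1$. By (3),
$$\mathcal D(h\gamma(y))_i\le p_i\dot b+|\nabla\gamma(y_i)|\,p_i|e_i|.$$
Integrate using (2). The error terms with $\xi_i>1/2$ contribute $o(\bar h)$. For the others, use (14)–(17), (19) and (20). This gives
$$\bar h\,\gamma(y_a(t_1))\le(1+o(1))\bar h+\kappa A2^s\theta'\,\frac{\bar h^{1-s}}s.$$
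Consequently,
$$\gamma(y_a(t_1))\le1+o(1)+\frac A{1+\epsilon}(2/\bar h)^s<A(2/\bar h)^s,$$
because $A-A/(1+\epsilon)=2$. The symmetric inequality is strict for the same reason. ∎

### Appendix D: Proof of Lemma 3

Call a spanning tree *good* if each agent of the component senses all its tree neighbors except at most one. Start from an agent $v_1$ of the component, chosen to sense the outside agent if there is one. A search along sensing relations gives a good tree, with the outside agent attached as a leaf at $v_1$.

Give number $n$ to a leaf, choosing the outside agent if present. Whenever a leaf has number $r$, give number $r-1$ to another leaf of the current tree, and then delete $r$. This ensures properties 2 and 3.

Suppose that at some stage the remaining tree is a path within the component, with at least three vertices, and that either end may be numbered next. The two continuations are mirror images.

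- If the path has an even number of vertices, they give the two orders of its middle edge as $(1,2)$.
- If it has an odd number, agent 1 is its midpoint, and either neighbor can be agent 2.

In both cases, one choice has agent 1 sensing agent 2.

Such a stage exists if the tree is not a path. Indeed, the last tree that is not a path consists of a path with a leaf attached to an interior vertex, and that leaf is deleted next. The stage also exists, at the start, if the tree is a path and there is no outside agent.

It remains to treat a path $v_0,v_1,\dots,v_{n-1}$, where $v_0$ is the outside agent and $v_i$ senses $v_{i+1}$ for $i\ge1$. If the component has no other edges, strong connectivity makes all its edges bidirectional, and property 1 holds.

Otherwise, take a chord $\{v_i,v_j\}$ with $j\ge i+2$ and $i\ge1$ minimal. Then $v_i$ senses $v_{i-1}$, because either $i=1$ or that edge is a bridge of the component. Replacing $\{v_{j-1},v_j\}$ by the chord gives a good tree that is not a path. ∎
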